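\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Var}{Var}

\title{Correcting a Single Run of Stochastic Gradient Langevin Dynamics:\\ Bias of Order $s+\Theta(1/d)$ from $s$ Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Stochastic gradient Langevin dynamics (SGLD) is usually run with a fixed step size $h$. Vollmer, Zygalakis and Teh proved that the average of a regular test function over $K$ steps has mean squared error (MSE) $O(h^2+1/(Kh))$. We show that a much more accurate estimator can be computed from the same run. If the log density on $\R^d$ has $s\ge1$ derivatives, an explicit correction of the output has MSE $O(h^{2\nu}+1/(Kh))$ for every $\nu<sd/(d-2)$, and for every $\nu$ when $d\le2$. The chain is unchanged, and gradients are evaluated only along it. The test function and the gradient noise need not be continuous, and the target need not be log-concave. In particular, a Lipschitz gradient gives an order above two in every dimension. We also prove a lower bound for all estimators based on such a run. It shows that the best possible order is $s+\Theta(1/d)$.

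\section{Introduction}

Expectations under a density $\pi$ on $\R^d$ can be obtained as long time averages of the Langevin diffusion
\begin{equation}\label{eq:sde}
d\theta(t)=f(\theta(t))\,dt+dB_t,\qquad f=\tfrac12\nabla\log\pi .
\end{equation}
For a posterior built from a large data set, $f$ is expensive, while a random subset of the data gives a cheap unbiased estimate $\hat f(\theta,\omega)$. The SGLD of Welling and Teh \cite{WT} puts this estimate into the Euler scheme. With a fixed step size it reads
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+h\hat f_k+\sqrt h\,\xi_k,\qquad \hat f_k=\hat f(\theta_k,\omega_k),
\end{equation}
where $\theta_0$ is deterministic, and $(\omega_k)$ and $(\xi_k)$ are independent i.i.d.\ sequences with $\xi_k\sim\mathcal N(0,I)$.

Building on \cite{MST}, Vollmer, Zygalakis and Teh \cite[Section 5]{VZT} showed that the average $K^{-1}\sum_{k<K}\phi(\theta_k)$ estimates $\pi(\phi)$ with
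\begin{equation}\label{eq:old}
|\text{Bias}|\le C\Big(h+\frac1{Kh}\Big),\qquad \text{MSE}\le C\Big(h^2+\frac1{Kh}\Big).
\end{equation}
They assume moment bounds and control of four derivatives of the solution to a Poisson equation. The best choice of $h$ gives an MSE of order $K^{-2/3}$, as do decreasing step sizes \cite{TTV}. First order bias bounds are now known in stronger metrics, see for instance \cite{PW}, and the order cannot be improved for the plain average.

Higher orders have been obtained by changing the simulation. Richardson--Romberg extrapolation combines chains with different step sizes. For smooth problems it gives an MSE of order $K^{-4/5}$ from two stochastic gradient chains \cite{DSMBR}, and higher orders from several Euler schemes \cite{PP}. Recently Ye, Wang, Lin and Kong \cite{YWLK} proved the bound $C(h^4+1/(Kh))$ for a single chain, a Leimkuhler--Matthews scheme with corrected noise. They use eight derivatives of the potential, four of the test function and two of the stochastic gradient.

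Other methods leave the chain alone and reweight its output. Markov chain importance sampling \cite{SK} needs values of the density, and hence the full data set. Stein importance sampling \cite{LL,HSR} needs only gradients and remains consistent under subsampling. It solves a quadratic programme in $K$ variables, and it controls the error for test functions in a reproducing kernel space that depends on $\pi$.

In this paper we ask how accurately $\pi(\phi)$ can be estimated from one unmodified run of \eqref{eq:sgld}. Our first result, Theorem \ref{thm:main}, gives an explicit estimator with cost linear in $K$. If $\log\pi$ has H\"older smoothness $s\ge1$ and $\phi$ is any measurable function of polynomial growth, then
\begin{equation}\label{eq:new}
|\text{Bias}|\le C\Big(h^{\nu}+\frac1{Kh}\Big),\qquad \text{MSE}\le C\Big(h^{2\nu}+\frac1{Kh}\Big)
\quad\text{whenever }\nu(d-2)<sd .
\end{equation}
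The other hypotheses are dissipativity and moment bounds. Tuning $h$ gives an MSE of order $K^{-2\nu/(2\nu+1)}$. For a Lipschitz gradient ($s=2$) this is better than $K^{-4/5}$ in every dimension, even when $\phi$ is an indicator function. With eight derivatives it is better than $K^{-16/17}$. For $d\le2$ it is $K^{-1+\varepsilon}$ for every $\varepsilon>0$, even when the gradient is discontinuous.

Our second result is a lower bound. For $d>8s$, no estimator based on the iterates and their gradients can satisfy \eqref{eq:new} uniformly with $\nu>s(d+4)/(d-8s)$. This is so even with exact gradients and a fixed smooth test function. It follows that the best order is $s+\Theta(1/d)$. We also show that $2s/(2s+1)$ is the best MSE exponent valid in all dimensions. Our estimator evaluates $\phi$ at a few points close to each iterate, and this is necessary: for bounded $\phi$, the values $\phi(\theta_k)$ alone allow order at most $s/2+O(1/d)$.

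These statements concern a fixed step size run. Algorithms that query gradients elsewhere, such as multilevel methods \cite{GMSVZ}, the zig-zag process \cite{BFR} and first order rejection sampling \cite{CCDR}, reach the rate $K^{-1}$ up to logarithms under their own hypotheses. The lower bound shows that, in high dimension, no processing of SGLD output can do so.

The construction draws on several known ideas. Improving an invariant measure by processing the output goes back to postprocessed integrators \cite{Vil}. Signed weights built from heat kernels and Neumann series are used in parametrix simulation \cite{BK}. The correction of the test function is a control variate of the type in \cite{AC}, and one cancellation uses the commutator argument of \cite{DL}. The lower bounds use random bumps, as in numerical integration \cite{Bak} and functional estimation \cite{BM}. The main new device is a pair of coupled weights. One has almost the right equilibrium, and the other keeps the variance from growing with time.

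Section \ref{sec:toy} explains the idea on a Gaussian model. Section \ref{sec:review} states the assumptions and reviews ergodicity and the Poisson equation. Section \ref{sec:weak} constructs the weights and bounds their asymptotic bias. Section \ref{sec:finite} defines the estimator and proves \eqref{eq:new}. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:concl} concludes. The appendix contains the proofs of three auxiliary lemmas.

\section{A One-dimensional Gaussian Toy Model}\label{sec:toy}

Let $\pi=\mathcal N(0,\sigma^2)$ and $\hat f_k=-\theta_k/(2\sigma^2)+\omega_k$, with bounded centred noise $\omega_k$. As computed in \cite[Section 2]{VZT}, the stationary variance of \eqref{eq:sgld} is
\[
\sigma^2\,\frac{1+h\Var\omega_0}{1-h/(4\sigma^2)} .
\]
Both the subsampling and the discretisation contribute a bias of order $h$.

Write $\gamma_t$ for the density of $\mathcal N(0,tI)$. Once $\hat f_k$ has been drawn, the next increment has the known density $\gamma_h(z-h\hat f_k)$. An importance weight can therefore replace this density by a signed kernel that is affine in $\hat f_k$. After averaging, such a kernel depends on $\hat f_k$ only through its mean. The weights of Section \ref{sec:weak} are of this kind. Up to an arbitrarily high power of $h$, their equilibrium $\rho$ satisfies
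\[
\rho\big(\tfrac12\psi''+f\,\Lambda\psi'\big)=0,
\]
where $\Lambda$ is a mollifier that reproduces polynomials of degree less than $2m$. The choice $\psi(\theta)=\theta^j$ gives $\rho(\theta^j)=(j-1)\sigma^2\rho(\theta^{j-2})$ for $2\le j\le2m$. This is the Gaussian moment recursion, whatever the law of $\omega_0$. For a general target, the remaining bias is governed by the width of $\Lambda$, which we can take much smaller than a step of the chain.

\section{Review of Ergodicity and the Poisson Equation}\label{sec:review}

\subsection{Assumptions and Notation}

Let $V(x)=(1+|x|^2)^{1/2}$. For $s=j+\beta$ with $j\ge0$ an integer and $0<\beta\le1$, we write $C^s$ for the H\"older space $C^{j,\beta}$. Thus $s=1$ means a Lipschitz function and $s=2$ a Lipschitz gradient.

\begin{assumption}\label{ass}
For some real $s\ge1$ and positive constants $c,C,q_0,C_q$, the following hold for all $x\in\R^d$.
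\begin{enumerate}
\item $\|\log\pi\|_{C^s(B(x,1))}\le CV(x)^{q_0}$. If $s=1$, then $f$ is a Borel version of $\frac12\nabla\log\pi$.
\item $x\cdot f(x)\le-c|x|^2+C$.
\item $\hat f$ is jointly measurable, $\E\hat f(x,\omega)=f(x)$, and $\E|\hat f(x,\omega)|^q\le C_qV(x)^q$ for every $q\ge1$.
\end{enumerate}
\end{assumption}

Conditions 2 and 3 correspond to the quadratic Lyapunov function for which the hypotheses of \cite{VZT} are verified there. Condition 3 holds for subsampling when every term of the gradient grows at most linearly. For a given $\nu$, only finitely many moments are used.

Until Section \ref{sec:lower}, all statements are for sufficiently small $h$. Constants, and the threshold on $h$, may depend on $d$, $s$, $\theta_0$, the constants in Assumption \ref{ass}, the fixed parameters of the construction and the bounds assumed in the statement at hand. They do not depend on $h$ or $K$. For a function $g$, which may depend on $h$, we write
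\[
g=O(a)\quad\text{if}\quad |g|\le C\,a\,V^q\text{ for some constants }C,q .
\]
We call $g$ \emph{rapidly decreasing} if $|g|\le C_qV^{-q}$ for every $q$. For a signed measure we put $\|\mu\|_q=\int V^q\,d|\mu|$. Conditions 1 and 2 imply $\pi(x)\le Ce^{-c|x|^2}$, and condition 3 implies $|f|\le CV$.

We use the operators
\[
H=-\tfrac12\Delta,\qquad G_tg=\gamma_t*g,\qquad S_t=\int_0^tG_{t'}\,dt' ,
\]
which commute and satisfy $HS_t=I-G_t$. Since $V(x+z)\le\sqrt2V(x)V(z)$, for $g=O(1)$ and $0<t\le2$ we have
\begin{equation}\label{eq:heat}
\nabla^iG_tg=O(t^{-i/2}),\qquad S_tg=O(t),\qquad\nabla S_tg=O(\sqrt t).
\end{equation}
For the same reason, $G_t$ preserves rapid decrease. Suppose that $\psi$ is continuously differentiable, and that $\psi$, $\nabla\psi$ and the distribution $H\psi$ are functions of polynomial growth. Integration by parts then gives
\begin{equation}\label{eq:stein}
\pi(H\psi)=\pi(f\cdot\nabla\psi).
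\end{equation}

\subsection{Two Standard Estimates}

Let $P$ be the transition kernel of \eqref{eq:sgld}. The next two lemmas are of a standard kind. Since our coefficients are rough, we give proofs in Appendix \ref{app}.

\begin{lemma}\label{lem:erg}
For every even $q\ge2$ we have $P^kV^q\le CV^q$, and
\[
\|\mu P^k\|_q\le Ce^{-ckh}\|\mu\|_q\qquad\text{whenever }\mu(1)=0 .
\]
In particular, $P$ has an invariant law $\pi_h$ with $\|\pi_h\|_q\le C$.
\end{lemma}

\begin{lemma}\label{lem:poisson}
For measurable $g=O(1)$ there is a continuously differentiable $\psi$, depending linearly on $g$, such that $\psi=O(1)$, $\nabla\psi=O(1)$ and, in the sense of distributions,
\begin{equation}\label{eq:poisson}
H\psi=g-\pi(g)+f\cdot\nabla\psi .
\end{equation}
\end{lemma}

We always take the right hand side of \eqref{eq:poisson} as the pointwise version of $H\psi$. In particular $H\psi=O(1)$.

\section{Weak Convergence Analysis of a Weighted Chain}\label{sec:weak}

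\subsection{The Weights}

Fix $\nu>0$ with $\nu(d-2)<sd$, and choose $\alpha>\max\{1,\nu/s\}$ with $\alpha(d-2)<d$. Choose $\delta\in(0,1/20]$ so small that, with $p=2+\delta$,
\begin{equation}\label{eq:delta}
\frac{\alpha+\delta}{2}-(\alpha+\delta-1)\frac{d(p-1)}{2p}\ge10\delta .
\end{equation}
This is possible because the left hand side tends to $(d-\alpha(d-2))/4>0$ as $\delta\to0$. Put
\[
\tau=h^{\alpha},\quad b=h^{\alpha+\delta},\quad\epsilon=h^{8\delta},\quad m=\lceil\alpha s/\delta\rceil,\quad J=\lceil s\rceil,\quad \ell=\lceil h^{-1}\log^2h\rceil .
\]
Then $b<\tau<h$ and $(b/\tau)^m\le\tau^s$. Define
\[
A=(I-G_b)^m,\qquad\Lambda=I-A,\qquad
\Gamma=\sum_{j=1}^m(-1)^{j-1}\binom mj\int_{jb}^{jb+h}\gamma_t\,dt .
\]
The function $\Gamma$ is the kernel of $\Lambda S_h$, and $\Gamma_1=h^{-1}\gamma_{h/4}*\Gamma$ has integral one.

We carry two real numbers $u_k,w_k$ along the chain. Let $z_k=\theta_{k+1}-\theta_k$. If $|\hat f_k|\le h^{-\delta}$, set
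\begin{equation}\label{eq:rec}
\begin{aligned}
u_{k+1}&=\frac{u_k\gamma_h(z_k)-h\,w_k\,\hat f_k\cdot\nabla\gamma_h(z_k)}{\gamma_h(z_k-h\hat f_k)},\\
w_{k+1}&=\frac{w_k\gamma_h(z_k)-w_k\,\hat f_k\cdot\nabla\Gamma(z_k)+\epsilon\big(u_k\Gamma_1(z_k)-w_k\gamma_{5h/4}(z_k)\big)}{\gamma_h(z_k-h\hat f_k)} .
\end{aligned}
\end{equation}
Otherwise set $u_{k+1}=u_k$ and $w_{k+1}=w_k+\epsilon(u_k-w_k)$.

To explain this choice, note that the signed kernel $G_h+f\cdot\nabla S_h$ preserves $\pi$ exactly, by \eqref{eq:stein}. The first two terms in $w_{k+1}$ simulate a mollified version of this kernel. Used alone, they would accumulate too much variance. The weight $u_k$ changes very little as long as $w_k$ is close to it. The last term pulls $w_k$ towards $u_k$, and its kernels are chosen so that it does not disturb the equilibrium.

The following stability estimate is proved in Appendix \ref{app}. We write $e_k=w_k-u_k$.

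\begin{lemma}\label{lem:weights}
For deterministic $\theta_0,u_0,e_0$ we have $\E u_k=u_0$ and $\E e_k=(1-\epsilon)^ke_0$. Moreover, uniformly in $\theta_0$ and $k\le2\ell$,
\[
\|u_k-u_0\|_{L^p}+\|e_k-(1-\epsilon)^ke_0\|_{L^p}\le Ch^{2\delta}(|u_0|+|e_0|).
\]
\end{lemma}

\subsection{The Equilibrium of the Weighted Chain}

\begin{proposition}\label{prop:eq}
There is a signed measure $\rho$ with $\rho(1)=1$ and $\|\rho\|_q\le C$, for any fixed $q$, that has the following properties.
\begin{enumerate}
\item[(a)] Let $g=O(1)$, $\theta_0=x$ and $u_0=w_0=1$. As a function of $x$,
\[
\E[w_kg(\theta_k)]-\rho(g)=O(e^{-ckh}).
\]
\item[(b)] If $\psi$ is continuously differentiable and $\psi,\nabla\psi,H\psi=O(1)$, then for any fixed $R$,
\[
|\rho(H\psi)-\rho(f\cdot\Lambda\nabla\psi)|\le Ch^R .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Existence and convergence.} The recursion is linear in $(u_k,e_k)$. By the Markov property, the measures $\mu_k(g)=\E[u_kg(\theta_k)]$ and $\eta_k(g)=\E[e_kg(\theta_k)]$ evolve by $(\mu_{k+1},\eta_{k+1})=(\mu_k,\eta_k)\mathbf T$, where $\mathbf T$ is a $2\times2$ matrix of signed kernels. Give pairs of measures the norm $\|\mu\|_q+\|\eta\|_q$, with $q$ even. Lemma \ref{lem:weights}, the Cauchy--Schwarz inequality and $P^kV^{2q}\le CV^{2q}$ give
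\begin{equation}\label{eq:pert}
\big\|(\mu,\eta)\mathbf T^k-\big(\mu P^k,(1-\epsilon)^k\eta P^k\big)\big\|_q\le Ch^{2\delta}\|(\mu,\eta)\|_q,\qquad k\le2\ell .
\end{equation}
In particular these powers of $\mathbf T$ are uniformly bounded. Also, $\mathbf T$ preserves $\mu(1)$ and multiplies $\eta(1)$ by $1-\epsilon$.

Take $n=\lceil t_0/h\rceil$, with a constant $t_0$ so large that Lemma \ref{lem:erg} gives $\|\mu P^n\|_q\le\frac14\|\mu\|_q$ when $\mu(1)=0$. As $h\to0$ we have $n\le2\ell$ and $(1-\epsilon)^n\to0$. By \eqref{eq:pert}, $\mathbf T^n$ has norm at most $1/2$ on the pairs with $\mu(1)=0$. Hence $\mathbf T^n$ has a unique fixed point $(\mu,\eta)$ with $\mu(1)=1$. It has bounded norm and attracts $(\delta_x,0)\mathbf T^k$ at the rate $Ce^{-ckh}V(x)^q$. By uniqueness it is fixed by $\mathbf T$ and does not depend on $q$. It follows that $\eta(1)=0$, and $\rho=\mu+\eta$ satisfies (a).

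\emph{The stationarity equations.} Conditionally on $\theta_k$ and $\hat f_k$, the denominator in \eqref{eq:rec} is the density of $z_k$. If \eqref{eq:rec} were used at every step, the fixed point would therefore satisfy
\begin{align}
\mu\big((I-G_h)g\big)&=h\,\rho(f\cdot\nabla G_hg),\label{eq:st1}\\
\rho(Eg)&=\rho(f\cdot\nabla\Lambda S_hg)+\frac\epsilon h\,\mu(G_{h/4}\Lambda S_hg),\label{eq:st2}
\end{align}
where $E=I-G_h+\epsilon G_{5h/4}$. Now let $g=O(1)$. On the event $|\hat f_k|>h^{-\delta}$, under either update rule, the conditional expectations of $u_{k+1}g(\theta_{k+1})$ and $w_{k+1}g(\theta_{k+1})$ are bounded by $C(|u_k|+|e_k|)(V(\theta_k)+|\hat f_k|)^q$. By Markov's inequality and the moment bounds on $\hat f$, $\mu$ and $\eta$, Equations \eqref{eq:st1} and \eqref{eq:st2} hold with an error $Ch^{R'}$, for any fixed $R'$.

\emph{Elimination of $\mu$.} The Fourier symbol of $E$ at the frequency $y/\sqrt h$ is
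\[
1-e^{-|y|^2/2}+\epsilon e^{-5|y|^2/8}\ge\epsilon/4 .
\]
Its reciprocal is one plus a Schwartz function of $y$, and each seminorm of that function is bounded by a power of $1/\epsilon$. So $E^{-1}$ is the identity plus a convolution, and it maps $O(1)$ to $O(h^{-C})$.

Put $\psi_1=E^{-1}\psi$. Apply \eqref{eq:st2} to $g=E^{-1}H\psi$, for which $S_hg=(I-G_h)\psi_1$. Then apply \eqref{eq:st1} to $G_{h/4}\Lambda\psi_1$. Up to an error $Ch^{R'-C-1}$, we obtain
\[
\rho(H\psi)=\rho\big(f\cdot\nabla\Lambda(I-G_h)\psi_1\big)+\epsilon\,\rho\big(f\cdot\nabla\Lambda G_{5h/4}\psi_1\big)=\rho(f\cdot\Lambda\nabla\psi).
\]
The power lost through $E^{-1}$ does not depend on $R'$. Taking $R'$ large proves (b).
\end{proof}

\subsection{The Asymptotic Bias}

Fix a smooth function $\kappa$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J$. Put $\kappa_\tau=\tau^{-d/2}\kappa(\cdot/\sqrt\tau)$ and
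\[
\bar f=\kappa_\tau*f,\qquad r=\log\pi-\kappa_\tau*\log\pi,\qquad D=f\cdot\nabla S_\tau,\qquad\bar D=\bar f\cdot\nabla S_\tau .
\]
Taylor's formula and Assumption \ref{ass} give
\begin{equation}\label{eq:r}
r=O(\tau^{s/2}),\qquad |r|\le CV,\qquad f-\bar f=O(\tau^{(s-1)/2}),
\end{equation}
and $f-\bar f=\frac12\nabla r$ almost everywhere. By \eqref{eq:heat}, both $D$ and $\bar D$ map $O(1)$ to $O(\sqrt\tau)$.

Call a function $g$ \emph{slow} if $\nabla^ig=O(\tau^{-i/2})$ for every $i\ge0$. Sums and products of slow functions are slow, and $\tau^{-1/2}\nabla S_\tau$ preserves slowness. If $g=O(1)$, then $G_\tau g$ and $\kappa_\tau*g$ are slow. In particular $\bar f$ is slow. Since $A=S_b^mH^m$,
\begin{equation}\label{eq:slow}
Ag=O\big((b/\tau)^m\big)=O(\tau^s)\qquad\text{for slow }g .
\end{equation}

\begin{theorem}\label{thm:asym}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
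\item[(a)] If $g=O(1)$ is measurable, then $|\rho(g)-\pi(g)|\le C\tau^{s/2}$.
\item[(b)] If $g$ is the sum of a slow function and a measurable function that is $O(\tau^{s/2})$, then $|\rho(g)-\pi(g)|\le C\tau^s\log(1/h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\langle\cdot,\cdot\rangle$ for the Lebesgue pairing, for which $A$ is symmetric.

\emph{Step 1: the function $A\pi$.} Let $\bar\pi=\pi e^{-r}$. Since $\nabla\log\bar\pi=2\bar f$ is slow and $\bar\pi$ has Gaussian decay, $\tau^mH^m\bar\pi$ is rapidly decreasing. Hence so is $\tau^{-s}A\bar\pi$. Moreover $|\pi-\pi r-\bar\pi|\le\pi r^2e^{|r|}$. With \eqref{eq:r}, this shows that
\begin{equation}\label{eq:Api}
\tau^{-s}\big(A\pi-A(\pi r)\big)\quad\text{and}\quad\tau^{-s/2}A\pi\quad\text{are rapidly decreasing.}
\end{equation}

\emph{Step 2: proof of (a).} Let $\psi$ solve \eqref{eq:poisson}, and define the linear map $\mathcal Rg=-f\cdot A\nabla\psi$. Integrate \eqref{eq:poisson} against $\rho$ and use Proposition \ref{prop:eq}(b). Together with \eqref{eq:stein}, applied to $A\psi$, this gives
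\begin{equation}\label{eq:iter}
\rho(g)-\pi(g)=\rho(\mathcal Rg)+O(\tau^s),\qquad\pi(\mathcal Rg)=-\langle A\pi,H\psi\rangle .
\end{equation}
By \eqref{eq:Api}, $|\pi(\mathcal Rg)|\le C\tau^{s/2}$. Since $A\nabla\psi=\nabla S_b(I-G_b)^{m-1}H\psi$, we also have $\mathcal Rg=O(\sqrt b)$. Iterating the first identity in \eqref{eq:iter} yields
\[
\rho(g)-\pi(g)=\sum_{j=1}^{J-1}\pi(\mathcal R^jg)+\rho(\mathcal R^Jg)+O(\tau^s)=O(\tau^{s/2}+b^{J/2}).
\]
This proves (a).

\emph{Step 3: the Poisson equation for slow data.} By (a), it suffices to prove (b) for slow $g$. Let $v=\nabla\psi$. Since $\psi=G_\tau\psi+S_\tau H\psi$, we have
\[
v=G_\tau v+\nabla S_\tau H\psi .
\]
In \eqref{eq:poisson}, write $f=\bar f+(f-\bar f)$ and insert this formula in the term $\bar f\cdot v$. We get
\[
H\psi=g_0+\bar DH\psi+O(\tau^{(s-1)/2}),\qquad g_0=g-\pi(g)+\bar f\cdot G_\tau v .
\]
The function $g_0$ is slow. After $J$ iterations, $H\psi=g_1+O(\tau^{(s-1)/2})$, where $g_1=\sum_{j<J}\bar D^jg_0$ is slow. Therefore
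\begin{equation}\label{eq:v}
v=v_0+O(\tau^{s/2}),\qquad\text{where }v_0=G_\tau v+\nabla S_\tau g_1\text{ is slow.}
\end{equation}
Furthermore, by \eqref{eq:heat},
\begin{equation}\label{eq:gradv}
\nabla v_0=\nabla^2G_1\psi+\int_\tau^1\nabla^2G_tH\psi\,dt+\nabla S_\tau\nabla g_1=O(\log(1/h)).
\end{equation}
Equations \eqref{eq:slow} and \eqref{eq:v} give $\mathcal Rg=O(\tau^{s/2})$. By (a), $|(\rho-\pi)(\mathcal Rg)|\le C\tau^s$. In view of \eqref{eq:iter}, it remains to bound $\langle A\pi,H\psi\rangle$.

\emph{Step 4: a cancellation.} Almost everywhere,
\[
H\psi=\big(g-\pi(g)+\bar f\cdot v_0\big)+f\cdot(v-v_0)+\tfrac12v_0\cdot\nabla r .
\]
The first term is slow, and contributes $O(\tau^s)$ by \eqref{eq:slow}. The second contributes $O(\tau^s)$ by \eqref{eq:Api} and \eqref{eq:v}. In the third, \eqref{eq:Api} lets us replace $A\pi$ by $A(\pi r)$ at the same cost. The operator $A$ is a fixed linear combination of $I,G_b,\dots,G_{mb}$. It thus suffices to prove
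\begin{equation}\label{eq:comm}
|\langle G_t(\pi r),v_0\cdot\nabla r\rangle|\le C\tau^s\log(1/h),\qquad0<t\le1,
\end{equation}
since the case of $I$ follows by letting $t\to0$. Integrate by parts and use that $\nabla\gamma_t$ is odd. The pairing in \eqref{eq:comm} becomes
\[
-\langle G_t(\pi r),r\operatorname{div}v_0\rangle-\frac12\iint\nabla\gamma_t(x-y)\cdot\big[v_0(x)\pi(y)-v_0(y)\pi(x)\big]r(x)r(y)\,dx\,dy .
\]
The first term has the required size by \eqref{eq:r} and \eqref{eq:gradv}. The same estimates, and the rapid decrease of $\pi$ and $\nabla\pi$, give
\[
\big|v_0(x)\pi(y)-v_0(y)\pi(x)\big|\,|r(x)r(y)|\le C\tau^s\log(1/h)\,|x-y|\,V(x-y)^qV(x)^{-d-1}.
\]
Since $\int|z|V(z)^q|\nabla\gamma_t(z)|\,dz\le C$ uniformly in $t\le1$, Equation \eqref{eq:comm} follows.
\end{proof}

\section{Finite Time Sample Averages}\label{sec:finite}

Theorem \ref{thm:asym}(a) gives only half of the desired order for a rough test function. We first replace $\phi$ by a function that has the same mean and is covered by part (b). We then bound the error of the weighted average.

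\subsection{A Local Correction of the Test Function}

Let $\phi=O(1)$ be measurable, and put
\[
\Phi=\sum_{j<J}\bar D^j\phi,\qquad\tilde\phi=\phi-\Phi+G_\tau\Phi+D\Phi .
\]
Then $\tilde\phi-\phi=(f\cdot\nabla-H)S_\tau\Phi$, so $\pi(\tilde\phi)=\pi(\phi)$ by \eqref{eq:stein}. On the other hand,
\[
\tilde\phi=G_\tau\Phi+(D-\bar D)\Phi+\bar D^J\phi=G_\tau\Phi+O(\tau^{s/2})
\]
by \eqref{eq:heat} and \eqref{eq:r}. As $G_\tau\Phi$ is slow and $\alpha s>\nu$, Theorem \ref{thm:asym}(b) gives
\begin{equation}\label{eq:tildebias}
|\rho(\tilde\phi)-\pi(\phi)|\le Ch^\nu .
\end{equation}

We estimate $\tilde\phi(\theta_k)$ from the next few steps of the chain. With $\vartheta_i=\theta_{i-1}+h\hat f_{i-1}$, define
\begin{equation}\label{eq:F}
F_i(y)=\mathbf 1\{|y-\vartheta_i|\le\sqrt h\}\,\frac{\kappa_\tau(y-\theta_i)}{\gamma_h(\theta_i-\vartheta_i)}\,\hat f_i .
\end{equation}
This will serve as an estimate of $\bar f(y)$. For each $k$, draw fresh independent variables $\zeta_0,\dots,\zeta_{J-1}\sim\mathcal N(0,I)$ and $t_0,\dots,t_{J-1}$ uniform on $[0,1]$. Given a point $y_0$, let $y_j=y_{j-1}+\sqrt\tau\,t_j\zeta_j$ and
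\[
\hat\Phi_k(y_0)=\sum_{j<J}\phi(y_j)\prod_{i=1}^j\big(2\sqrt\tau\,\zeta_i\cdot F_{k+i}(y_{i-1})\big).
\]
Finally, set
\[
Z_k=\phi(\theta_k)-\hat\Phi_k(\theta_k)+\hat\Phi_k(\theta_k+\sqrt\tau\zeta_0)+2\sqrt\tau\,(\zeta_0\cdot\hat f_k)\,\hat\Phi_k(\theta_k+\sqrt\tau\,t_0\zeta_0).
\]
Let $\F_k$ be generated by $\omega_i$, $\xi_i$ and the auxiliary variables drawn for $Z_i$, for all $i<k$. Then $Z_k$ is $\F_{k+J}$-measurable.

\begin{lemma}\label{lem:Z}
We have $\E[Z_k\mid\F_k]=\check\phi(\theta_k)$ for a function $\check\phi=\tilde\phi+O(h^\nu)$, and $\E[Z_k^2\mid\F_k]\le CV(\theta_k)^q$.
\end{lemma}

\begin{proof}
By the Markov property, $\E[Z_k\mid\F_k]$ is a fixed function of $\theta_k$. Condition on $\F_k$, on $\hat f_k$ and on the auxiliary variables. This fixes the points $y_j$. Given everything up to $\hat f_{i-1}$, the point $\theta_i$ has density $\gamma_h(\cdot-\vartheta_i)$.

Where $F_i(y)\ne0$, the denominator in \eqref{eq:F} is at least $ch^{-d/2}$. So the conditional second moment of $\sqrt\tau F_i(y)$ is at most
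\[
C\tau h^{d/2}V(y)^2\int\kappa_\tau^2\le C\tau(h/\tau)^{d/2}V(y)^2\le CV(y)^2 ,
\]
because $\alpha(d-2)<d$. Apply this to the factors of each product, starting with the last, and then average over $\hat f_k$ and the auxiliary variables. This proves the second moment bound.

For the mean, first delete the indicator from \eqref{eq:F}. Then $F_i(y)$ has conditional mean $\bar f(y)$. The substitution $t=\tau t_1^2$ gives
\[
\nabla S_\tau g(y)=\int_0^\tau t^{-1/2}\,\E[\zeta_1g(y+\sqrt t\zeta_1)]\,dt=2\sqrt\tau\,\E[\zeta_1g(y+\sqrt\tau t_1\zeta_1)].
\]
Hence $\hat\Phi_k(y_0)$ has conditional mean $\Phi(y_0)$, and $Z_k$ has conditional mean $\tilde\phi(\theta_k)$.

To bound the effect of the indicators, take absolute values in the products from which they were deleted. The denominators cancel the transition densities, so each $\theta_{k+i}$ is integrated against the measure $|\kappa_\tau(y_{i-1}-x)|\,dx$, which has bounded mass. On the support of these measures, and for each of the three choices of $y_0$,
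\[
|y_i-\vartheta_{k+i+1}|\le\sqrt\tau(1+|\zeta_i|)+h|\hat f_{k+i}|,\qquad0\le i<j .
\]
The event that this distance exceeds $\sqrt h$ has indicator at most
\[
\big(\sqrt{\tau/h}\,(1+|\zeta_i|)+\sqrt h\,|\hat f_{k+i}|\big)^n
\]
for every $n$. Since $\tau/h=h^{\alpha-1}$ with $\alpha>1$, a large $n$ and Assumption \ref{ass} bound the total effect by $O(h^\nu)$.
\end{proof}

\subsection{The Bias and the MSE of the Corrected Average}

For $k<\ell$, let $W_k=1$. For $j\ell\le k<(j+1)\ell$ with $j\ge1$, let $W_k$ be the value $w_k$ obtained by starting the recursion \eqref{eq:rec} from $u=w=1$ at time $k^-=(j-1)\ell$. Thus $\ell\le k-k^-<2\ell$, and at most two copies of the recursion run at any time. The estimator is
\begin{equation}\label{eq:est}
\hat\phi_K=\frac1K\sum_{k=0}^{K-1}W_kZ_k .
\end{equation}
It uses the first $K+J-1$ gradients of the run. Each step requires a bounded number of evaluations of $\phi$ and of explicit kernels. Its parameters depend only on $d,s,\nu$ and $h$.

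\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $\nu>0$ satisfy $\nu(d-2)<sd$. Let $\phi$ be measurable with $|\phi|\le V^{q_1}$ for some $q_1$. There are $h_0>0$ and $C$ such that, for all $h<h_0$ and $K\ge1$,
\begin{align}
|\E\hat\phi_K-\pi(\phi)|&\le C\Big(h^\nu+\frac1{Kh}\Big),\\
\E\big(\hat\phi_K-\pi(\phi)\big)^2&\le C\Big(h^{2\nu}+\frac1{Kh}\Big).\label{eq:mse}
\end{align}
The constants depend on $\pi$, $\hat f$ and $\phi$ only through $d$, $s$, $q_1$ and the constants in Assumption \ref{ass}. In particular, for large $K$ the choice $h=K^{-1/(2\nu+1)}$ gives an MSE of at most $CK^{-2\nu/(2\nu+1)}$.
\end{theorem}

\begin{proof}
Let $g=\check\phi$, so that $g=O(1)$. Write
\[
W_kZ_k-\pi(\phi)=\big(\rho(g)-\pi(\phi)\big)+W_k\big(Z_k-g(\theta_k)\big)+\big(g(\theta_k)-\pi_h(g)\big)+Y_k ,
\]
where $Y_k=(W_k-1)g(\theta_k)-(\rho(g)-\pi_h(g))$. We bound the averages of the four terms.

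The first term is at most $Ch^\nu$ in absolute value, by \eqref{eq:tildebias} and Lemma \ref{lem:Z}.

The second term is $\F_{k+J}$-measurable and has mean zero given $\F_k$. Its second moment is bounded by Lemmas \ref{lem:erg}, \ref{lem:weights} and \ref{lem:Z} and H\"older's inequality, since $p>2$. Terms at distance at least $J$ are orthogonal. Their average therefore has mean zero and second moment at most $C/K$.

By Lemma \ref{lem:erg}, the third term has mean at most $Ce^{-ckh}$ in absolute value. The expected product of the terms with indices $k$ and $k'$ is bounded by $Ce^{-c|k-k'|h}$. So both the mean and the second moment of the average are bounded by $C/(Kh)$.

For the last term, Lemma \ref{lem:weights} and H\"older's inequality give
\[
\|(W_k-1)g(\theta_k)\|_{L^2}\le Ch^{2\delta}.
\]
For $k\ge\ell$, put $Y_k'=\E[Y_k\mid\F_{k^-}]$. Proposition \ref{prop:eq}(a) and Lemma \ref{lem:erg} give
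\[
\|Y_k'\|_{L^2}\le Ce^{-c\ell h}\le Ch^{\nu+1}.
\]
Taking expectations at $k=\ell$ shows that $|\rho(g)-\pi_h(g)|\le Ch^{2\delta}$. Hence $\|Y_k\|_{L^2}\le Ch^{2\delta}$ for all $k$. The variables $Y_k-Y_k'$, $k\ge\ell$, are centred, and they are orthogonal at distance at least $2\ell$. Bounding the first $\min\{K,\ell\}$ terms directly, we obtain
\[
\Big|\E\frac1K\sum_{k<K}Y_k\Big|\le C\Big(h^\nu+\frac{\ell h^{2\delta}}K\Big),\qquad
\E\Big(\frac1K\sum_{k<K}Y_k\Big)^2\le C\Big(h^{2\nu}+\frac{\ell h^{4\delta}}K\Big).
\]
Since $\ell h^{2\delta}\le C/h$, both claims follow. Only finitely many moment orders were used, so a single $h_0$ serves for all steps.
\end{proof}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}

Let $\mathcal U_s$ be the set of smooth functions $U$ supported in $[0,1]^d$ with $\|U\|_{C^s}\le1$, and let $\pi_U\propto e^U\gamma_1$. We run \eqref{eq:sgld} from $\theta_0=0$ with exact gradients, $\hat f=f$. Assumption \ref{ass} holds with constants that are uniform over $\mathcal U_s$. Fix a smooth function $\phi_0$, bounded together with each of its derivatives, that equals one on $[0,1]^d$ and satisfies $\int\phi_0\gamma_1=0$. Estimators may use independent randomness.

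\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $d>2s$. There is $c>0$, depending only on $s$ and $d$, such that the following hold for all $0<h\le1$ and $K\ge1$.
\begin{enumerate}
\item[(a)] Every estimator $T$ based on $(\theta_k,f(\theta_k))_{k\le K}$ satisfies
\[
\sup_{U\in\mathcal U_s}\E\big(T-\pi_U(\phi_0)\big)^2\ge c\Big(h^{2s}K^{-8s/d}+(1+Kh)^{-\frac{d+2s}{d-2}}\Big).
\]
\item[(b)] Every estimator $T$ based only on $(\theta_k,f(\theta_k),\phi(\theta_k))_{k\le K}$ satisfies
\[
\sup_{U\in\mathcal U_s}\ \sup_{|\phi|\le1}\E\big(T-\pi_U(\phi)\big)^2\ge c\,h^sK^{-4s/d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\tilde\chi\not\equiv0$ and $\chi=1$ near the support of $\tilde\chi$. Divide the unit cube into $M^d$ cells of side $1/M$, and let $\chi_i,\tilde\chi_i$ be the rescaled copies in cell $i$. Let $\sigma_i$ be independent uniform signs. Put $a=c_0M^{-s}$, with $c_0$ so small that all the functions $U$ below lie in $\mathcal U_s$. Note that
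\[
\pi_U(\phi_0)=\frac X{1+X},\qquad X=\int(e^U-1)\gamma_1 ,
\]
and that $X\mapsto X/(1+X)$ has derivative at least $e^{-2}$ on the relevant range.

\emph{The first term in (a).} For $\iota\in\{-1,1\}$, consider the prior
\[
U=a\sum_i\sigma_i(\chi_i+\iota\tilde\chi_i),\qquad M=\lceil C_1h^{-1/2}K^{2/d}\rceil .
\]
When the chain first visits cell $i$, the sign $\sigma_i$ is independent of the past. Outside the support of $\tilde\chi_i$, the observed gradient involves only $\sigma_i$. On that support $\nabla\chi_i=0$, so it involves only $\iota\sigma_i$. In both cases its conditional law is the same for the two values of $\iota$. The two experiments can thus be coupled to agree until a cell is visited twice. Each transition density is at most $h^{-d/2}$, so a repeated visit has probability at most $K^2M^{-d}h^{-d/2}\le C_1^{-d}$. For large $C_1$, the two laws of the data are within $1/4$ in total variation.

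Under either prior, $X$ is a sum of $M^d$ independent terms bounded by $CaM^{-d}$. Its standard deviation is at most $CaM^{-d/2}$. The two means differ by
\[
2\sum_i\int\sinh(a\chi_i)\sinh(a\tilde\chi_i)\,\gamma_1\ge ca^2 .
\]
Since $d>2s$, the standard deviation is an arbitrarily small multiple of $a^2$ when $C_1$ is large. By Chebyshev's inequality there are numbers $t$ and $\Delta\ge ca^2$ such that, under each prior,
\begin{equation}\label{eq:sep}
\iota\,\big(\pi_U(\phi_0)-t\big)\ge\Delta\quad\text{with probability at least }7/8 .
\end{equation}
The two error probabilities of the test $\operatorname{sign}(T-t)$ sum to at least $3/4$. By \eqref{eq:sep}, the two probabilities of $|T-\pi_U(\phi_0)|\ge\Delta$ sum to at least $1/2$. The maximal risk is therefore at least $\Delta^2/4\ge cM^{-4s}\ge ch^{2s}K^{-8s/d}$.

\emph{Part (b).} Keep $M$, and take $U=a\sum_i\sigma_i\chi_i$ and $\phi=\iota\sum_i\sigma_i\tilde\chi_i$. A first visit to a cell again involves only one of $\sigma_i$ and $\iota\sigma_i$, so the same coupling applies. With $g_i=\int\tilde\chi_i\gamma_1$,
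\[
\iota\int\phi\,e^U\gamma_1=\sinh(a)\sum_ig_i+\cosh(a)\sum_i\sigma_ig_i .
\]
This has mean at least $ca$ and standard deviation at most $CM^{-d/2}$. For large $C_1$, Equation \eqref{eq:sep} holds for $\phi$ with $t=0$ and $\Delta\ge ca$. The risk is at least $cM^{-2s}$, as claimed.

\emph{The second term in (a).} Take $U=a\sum_i\sigma_i\chi_i$, with $M$ to be chosen. Split the indices $0,\dots,K$ into at most $1+KhM^2$ consecutive groups, each of size at most $\lceil(hM^2)^{-1}\rceil$. The chain is a Gaussian autoregression plus a bounded term, so the moments of $f(\theta_k)$ are uniformly bounded. Each group spans a time of at most $M^{-2}$. By Doob's inequality, the maximal displacement $\varrho$ within a group satisfies $\|\varrho\|_{L^d}\le C/M$. The group visits at most $(2+2M\varrho)^d$ cells. So the expected number of visited cells is at most $C(1+KhM^2)$. This is at most $M^d/2$ if $M=\lceil C_2(1+Kh)^{1/(d-2)}\rceil$ with $C_2$ large.

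Given the data and the signs of the visited cells, the other signs are independent and uniform. Changing one of them from $-1$ to $1$ raises $\pi_U(\phi_0)$ by at least $caM^{-d}$. By Bessel's inequality, the conditional variance of $\pi_U(\phi_0)$ is at least $ca^2M^{-2d}$ times the number of unvisited cells. The risk is thus at least $ca^2M^{-d}\ge cM^{-(d+2s)}$. This completes the proof.
\end{proof}

Let $\nu^*(s,d)$ be the supremum of all $\nu$ for which some estimator of $\pi_U(\phi_0)$, based on $K$ steps, satisfies \eqref{eq:mse} for all $K$ and all small $h$, uniformly over $\mathcal U_s$.

\begin{corollary}
For $d>8s$,
\[
\frac{sd}{d-2}\le\nu^*(s,d)\le\frac{s(d+4)}{d-8s}.
\]
Moreover, when $h$ is tuned to $K$, the largest $\beta$ for which an MSE of order $K^{-\beta}$ is attainable over $\mathcal U_s$ in every dimension is $2s/(2s+1)$.
\end{corollary}

\begin{proof}
The attainability statements follow from Theorem \ref{thm:main}, since the $J-1$ additional steps affect only the constant. For the upper bound on $\nu^*$, take $K=\lceil h^{-2\nu-1}\rceil$ in Theorem \ref{thm:lower}(a) and let $h\to0$. This gives $2\nu\le2s+8s(2\nu+1)/d$, which is the claim.

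For the last statement, put $\lambda=(d+2s)/(d-2)$ and $t_*=K^{2s(1+4/d)/(2s+\lambda)}$. If $Kh\ge t_*$, the first term in Theorem \ref{thm:lower}(a) is at least $t_*^{-\lambda}$. Otherwise the second is at least $(2t_*)^{-\lambda}$. Hence $\beta\le2s\lambda(1+4/d)/(2s+\lambda)$, and this tends to $2s/(2s+1)$ as $d\to\infty$.
\end{proof}

The same substitution in part (b) shows that, for $d>4s$, estimators that see a bounded test function only at the iterates have order at most $s(d+4)/(2d-8s)$.

\section{Conclusion}\label{sec:concl}

The first order bias in \eqref{eq:old} comes from taking the plain average. The same fixed step size run determines expectations of all measurable test functions of polynomial growth to any order below $sd/(d-2)$, and to any order if $d\le2$. The variance term remains $O(1/(Kh))$. No estimator improves this order by more than $O(1/d)$.

Two questions remain open. The bounds on $\nu^*(s,d)$ have the same limit and approach it at the same rate, but they do not determine it in a fixed dimension. Also, we have not tracked how $C$ and $h_0$ depend on the dimension, the size of the data set or the size of the subsample. The threshold $h_0$ given by the proof is very small, so our results concern rates and do not establish a gain at the step sizes used in practice.

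\appendix
\section{Proofs of the Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
Expanding the polynomial $V^q$ and using Assumption \ref{ass}, we find for small $h$ that
\[
PV^q\le V^q+hf\cdot\nabla V^q+C(hV^{q-2}+h^2V^q)\le(1-ch)V^q+Ch .
\]
Hence $P^kV^q\le e^{-ckh}V^q+C$.

Let $n=\lceil1/h\rceil$ and $t=nh\in[1,2]$. Compare the chain started at $x$ with the process $y_{k+1}=y_k-hx/t+\sqrt h\xi_k$, $y_0=x$, whose endpoint $y_n$ has density $\gamma_t$. Record the variables $\omega_k$ in both processes. The chain rule for relative entropy and data processing give
\[
\mathrm{KL}\big(\gamma_t\,\|\,P^n(x,\cdot)\big)\le\frac h2\sum_{k<n}\E|\hat f(y_k,\omega_k)+x/t|^2\le CV(x)^2 .
\]
Let $p_x$ be the density of $P^n(x,\cdot)$ with respect to $\gamma_t$. Since $\int(\log p_x)^+\gamma_t\le1$, we have $\int(\log p_x)^-\gamma_t\le CV(x)^2$. By Jensen's inequality, the overlap of two transition laws satisfies
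\[
\int\min(p_x,p_y)\,\gamma_t\ge\exp\big(-CV(x)^2-CV(y)^2\big).
\]

We apply Harris' theorem to $\Pi=P^n$, in the following form. Suppose that $\Pi V^q\le\lambda V^q+B$ with $\lambda<1$. Suppose also that $\Pi(x,\cdot)$ and $\Pi(y,\cdot)$ have overlap at least $a>0$ whenever $V(x)^q+V(y)^q\le4B/(1-\lambda)$. Then $\|\mu\Pi^j\|_q\le Ce^{-cj}\|\mu\|_q$ for $\mu(1)=0$, with constants depending only on $\lambda,B,a$. Indeed, as in \cite{HM}, a maximal coupling contracts the distance
\[
\mathbf 1\{x\ne y\}\Big(2+\frac a{2B}\big(V(x)^q+V(y)^q\big)\Big)
\]
by a fixed factor. Our $\lambda,B,a$ do not depend on $h$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
The drift has linear growth, so \eqref{eq:sde} has a unique weak solution. Let $(P_t)$ be its semigroup. The preceding proof applies to $P_1$, with It\^o's formula for the drift inequality and Girsanov's formula for the entropy. Thus there is an invariant law $\pi'$ with $P_tg-\pi'(g)=O(e^{-ct})$, and
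\[
\psi=\int_0^\infty\big(P_tg-\pi'(g)\big)\,dt=O(1).
\]
For a locally bounded Borel drift satisfying our dissipativity condition and $g$ of polynomial growth, \cite[Theorem 1]{PV} states that this integral lies in $W^{2,q}_{\rm loc}$ for every finite $q>1$ and solves $H\psi-f\cdot\nabla\psi=g-\pi'(g)$.

Rescale the ball $B(x,1/V(x))$ to the unit ball. The drift of the rescaled equation is bounded uniformly in $x$. The interior estimate \cite[Theorem 9.11]{GT} bounds the $W^{2,q}$ norm on the half ball by the $L^q$ norms of the solution and of the right hand side. Sobolev embedding with $q>d$ then shows that $\nabla\psi$ is continuous and $\nabla\psi=O(1)$. Finally, \eqref{eq:stein} gives $\pi'(g)=\pi(g)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Condition on the past and on $\hat f_k$, and suppose first that $|\hat f_k|\le h^{-\delta}$. Write $\|\cdot\|$ for the conditional $L^p$ norm. For $0<t\le3h/2$ and $i\in\{0,1\}$,
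\begin{equation}\label{eq:gauss}
\Big\|\frac{\nabla^i\gamma_t(z_k)}{\gamma_h(z_k-h\hat f_k)}\Big\|\le Ct^{-i/2}(h/t)^{\frac{d(p-1)}{2p}} .
\end{equation}
To see this, substitute $z=\sqrt t\,y$ in $\int|\nabla^i\gamma_t(z)|^p\gamma_h(z-h\hat f_k)^{1-p}dz$. The resulting Gaussian integral is bounded, because $p-\frac32(p-1)>0$ and $\sqrt h|\hat f_k|\le1$.

The function $\sqrt t\,(h/t)^{d(p-1)/(2p)}$ is a power of $t$. It is at most $h^{10\delta}$ at $t=b$, by \eqref{eq:delta}, and also at $t=h$. It is therefore at most $Ch^{10\delta}$ on $[b,3h/2]$. Since $mb\le h/4$ for small $h$, integrating \eqref{eq:gauss} in $t$ gives
\[
\Big\|\frac{\hat f_k\cdot\nabla\Gamma(z_k)}{\gamma_h(z_k-h\hat f_k)}\Big\|\le Ch^{9\delta}\log(1/h)\le C\epsilon,\qquad
\Big\|\frac{|\Gamma_1(z_k)|+\gamma_{5h/4}(z_k)}{\gamma_h(z_k-h\hat f_k)}\Big\|\le C .
\]

Put $a=\hat f_k\cdot z_k$ and $L=\gamma_h(z_k)/\gamma_h(z_k-h\hat f_k)=\exp(-a+h|\hat f_k|^2/2)$. Since $a=\sqrt h\hat f_k\cdot\xi_k+h|\hat f_k|^2$, Taylor's formula gives
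\[
\|L-1\|+\|La\|\le Ch^{1/2-\delta},\qquad\|L(1+a)-1\|\le Ch^{1-2\delta}.
\]
The first line of \eqref{eq:rec} reads
\begin{equation}\label{eq:du}
u_{k+1}-u_k=\big(L(1+a)-1\big)u_k+La\,e_k ,
\end{equation}
and both coefficients have conditional mean zero. The kernels $\gamma_h$, $\Gamma_1$ and $\gamma_{5h/4}$ have integral one, and $\nabla\Gamma$ has integral zero. As $h^{1/2-\delta}\le\epsilon$, the second line and \eqref{eq:du} give
\begin{equation}\label{eq:de}
e_{k+1}=(1-\epsilon)e_k+\Xi_k,\qquad\|\Xi_k\|\le C\epsilon(|u_k|+|e_k|),
\end{equation}
where $\Xi_k$ has conditional mean zero. If $|\hat f_k|>h^{-\delta}$, then $u_{k+1}=u_k$ and $\Xi_k=0$. This proves the formulas for the means.

Let $Q=\max_{k\le2\ell}(\|u_k\|_{L^p}+\|e_k\|_{L^p})$, which is finite. By the Burkholder and Minkowski inequalities, martingale differences $X_i$ satisfy $\|\sum X_i\|_{L^p}^2\le C\sum\|X_i\|_{L^p}^2$. From \eqref{eq:de} we get
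\[
\|e_k-(1-\epsilon)^ke_0\|_{L^p}^2\le C\epsilon^2Q^2\sum_{i\ge0}(1-\epsilon)^{2i}\le C\epsilon Q^2 .
\]
Then \eqref{eq:du} gives, for $k\le2\ell$,
\begin{align*}
\|u_k-u_0\|_{L^p}^2&\le CQ^2\sum_{i<2\ell}\Big(h^{2-4\delta}+h^{1-2\delta}\big(\epsilon+(1-\epsilon)^{2i}\big)\Big)\\
&\le CQ^2\big(\ell h^{2-4\delta}+\ell h^{1+6\delta}+h^{1-10\delta}\big)\le Ch^{4\delta}Q^2 .
\end{align*}
Hence $Q\le|u_0|+|e_0|+Ch^{2\delta}Q$, so $Q\le2(|u_0|+|e_0|)$ for small $h$. Inserting this into the last two estimates proves the lemma.
\end{proof}

\end{document}
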